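# Submodular Dispatching with Extra Vehicles: Lossless Rounding and Approximation Bounds

Claude

*Autonomous unpublished manuscript*

In same-day delivery and batch production, orders are released over time and leave in batches whose durations exhibit economies of scale. We study makespan minimization when batches are uncapacitated and their durations are monotone submodular functions given by value oracles. Our main result is that the linear programming (LP) bound for one vehicle can be attained with no loss, in polynomial time, by eleven copies of that vehicle. With two copies, matching even the single-vehicle optimum requires exponentially many queries. If batches must consist of consecutive orders, no constant number of copies suffices. For $m\ge2$ identical vehicles we give an $m$-approximation, which determines the integrality gap of the LP of Erazo and Toriello and matches a known query lower bound. For $m\ge2$ heterogeneous vehicles, the gap and the best polynomial-time ratio both lie between $m+1/(3m)$ and $m+3/m$.

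*Key words*: submodular; dispatching; resource augmentation; integrality gap

## 1. Introduction

A same-day delivery operator must finish its last route by the end of the shift, while orders keep arriving for much of the day. Waiting makes routes more efficient but leaves less time to drive them. When the end of the shift is fixed, a schedule that is late by a small factor may be of no use. The relevant question is then how many additional vehicles are needed to finish on time.

Erazo and Toriello (2023) model this setting with the Multi-Vehicle Submodular Dispatching Problem (MSMD). They show that a natural LP relaxation is solvable in polynomial time and that its value can be $m$ times smaller than the optimum with $m$ vehicles. They give no upper bound on this gap, assess the value of extra vehicles computationally, and list heterogeneous fleets as a direction for future work. We give worst-case results on all three topics.

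### 1.1. Problem Definition and Applications

An instance has orders $N=\{1,\dots,n\}$ with release times $0=r_1\le\dots\le r_n$, and a fleet $M$ of $m$ vehicles. Vehicle $k$ needs time $f_k(S)$ to dispatch a batch $S\subseteq N$. Each $f_k$ is non-decreasing and submodular, has $f_k(\varnothing)=0$, and is accessed through a value oracle. All data are rational.

A schedule partitions $N$ into batches and gives each batch a vehicle and a departure time no earlier than $r(S):=\max_{i\in S}r_i$. Batches on one vehicle cannot overlap. The makespan is the time at which the last batch ends, and $z^*$ is its minimum. Vehicles are *identical* if $f_k=f$ for all $k$. A vehicle of *speed* $\sigma$ needs time $f(S)/\sigma$. The model includes routing on trees, parallel batching, family setups, and the concave cardinality functions used in tactical design.

### 1.2. Contributions and Organization

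Let $z^{LP}\le z^*$ be the value of the relaxation, stated as (1) below. Our contributions are the following.

1. For $m\ge1$ identical vehicles, we find in polynomial time a schedule of makespan at most $z^{LP}$ on eleven vehicles of speed $m$ (Theorem 2). In particular, if one vehicle can meet a deadline, we can meet that exact deadline with eleven vehicles of the same speed.
2. Two vehicles cannot replace the eleven without exponentially many queries (Theorem 3). No constant number suffices for solutions whose batches are intervals (Proposition 3).
3. For $m\ge2$ identical vehicles, we find a schedule of makespan at most $mz^{LP}$ (Theorem 1). Together with known lower bounds, this shows that the integrality gap and the best polynomial-time ratio are exactly $m$.
4. For $m\ge2$ heterogeneous vehicles, both quantities are $m+\Theta(1/m)$ (Theorems 4 and 5). Without release times, the best ratio is $m$ for both kinds of fleet, so release times separate the two cases.

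A ratio of $m+1$ is elementary, and the last two items concern how much of the additive term is necessary. We do not determine the best single-vehicle ratio, or the smallest number between three and eleven that works in Theorem 2.

Section 2 reviews related work and Section 3 gives preliminaries. Sections 4 and 5 treat identical and heterogeneous vehicles, and Section 6 concludes. Two proofs are deferred to the appendix.

## 2. Literature Review

### 2.1. Same-Day Delivery

Stroh, Erera, and Toriello (2022) study fleet size and order cutoffs using continuous approximations. Erazo and Toriello (2025) introduce the single-vehicle dispatching problem, prove it strongly NP-hard, and state a $3/2$ guarantee for a two-dispatch solution; we do not use that guarantee. Their multi-vehicle paper (Erazo and Toriello 2023) supplies our model and relaxation, and identifies functions for which interval solutions are optimal.

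### 2.2. Machine Scheduling

Comparing an algorithm that has extra speed or machines against an ordinary optimum is known as resource augmentation (Kalyanasundaram and Pruhs 2000, Phillips et al. 2002). Our main algorithm selects orders once half of their fractional processing is complete, in the spirit of $\alpha$-point scheduling (e.g., Goemans et al. 2002). Kawase et al. (2025) study subadditive setup times on identical machines when execution times are unknown. We know of no earlier constant bound on the number of machines that removes all approximation loss under submodular batch times.

### 2.3. Submodular Optimization

With equal release times, MSMD is the submodular load balancing problem of Svitkina and Fleischer (2011). Wei et al. (2015) give an $m$-approximation for that problem, even with heterogeneous functions, and show that $m$ is best possible for fixed $m$, even with identical functions. The lower bound of $m$ is therefore theirs.

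We use level sets of the Lovász extension, as do Chekuri and Ene (2011). Our query lower bounds use the hidden-partition functions of Svitkina and Fleischer as building blocks. Turning a fractional gap into oracle hardness follows the approach of Vondrák (2013) and Ene, Vondrák, and Wu (2013).

## 3. Model Formulation and Preliminaries

Given its batches, vehicle $k$ does best by dispatching them in order of $r(S)$, each as early as possible. It then finishes at the maximum of $t+\sum_{S:r(S)\ge t}f_k(S)$ over the release times $t$ of those batches. Eliminating the departure variables from the relaxation of Erazo and Toriello (2023, formulation (1)) gives

$$
\begin{aligned}
z^{LP}=\min_{x\ge0,\,z}\ & z\\
\text{s.t. }\ & t+\sum_{S:r(S)\ge t}x_{S,k}f_k(S)\le z && k\in M,\ t\in\{r_1,\dots,r_n\},\\
&\sum_{k\in M}\sum_{S\ni i}x_{S,k}=1 && i\in N.
\end{aligned}\tag{1}
$$

The first constraints then hold for every $t\in[0,z]$. An optimal solution with polynomial support can be found in polynomial time by the ellipsoid method (Erazo and Toriello 2023, Proposition 6).

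For $y\in\mathbb R_+^N$, the Lovász extension of $f$ is
$$\hat f(y)=\int_0^\infty f(\{i:y_i\ge\theta\})\,d\theta .$$
It is non-decreasing, positively homogeneous and subadditive, and $\hat f(\mathbf 1_S)=f(S)$ (Lovász 1983). We write $y|_X$ for $y$ with the coordinates outside $X$ set to zero. Submodular functions can be minimized in polynomial time (Schrijver 2000).

For an optimal solution of (1), let $y^k=\sum_Sx_{S,k}\mathbf 1_S$, so that $\hat f_k(y^k)\le z^{LP}$. Assign each order $i$ to a vehicle with $y^k_i\ge1/m$, and let every vehicle depart once, at time $r_n$. This gives the elementary bound $(m+1)z^{LP}$.

For identical vehicles we reverse time, which turns release times into deadlines. The weights $x_S=\sum_kx_{S,k}$ and the value $z=z^{LP}\ge r_n$ satisfy

$$\sum_{S\ni i}x_S\ge1\quad(i\in N),\qquad \sum_{S:r(S)\ge t}x_Sf(S)\le m(z-t)\quad(0\le t\le z).\tag{2}$$

PROPOSITION 1. *Suppose $x\ge0$ and $z\ge r_n$ satisfy (2), and let $d_i=m(z-r_i)$. There is a non-decreasing map $y:[0,\infty)\to[0,1]^N$, computable in polynomial time from $x$, such that for $0\le u\le v$,*
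$$y_i(u)=1\ \text{ if }d_i\le u,\qquad \hat f(y(u))\le u,\qquad \hat f(y(v)-y(u))\le v-u.\tag{3}$$

Proof: List the support of $x$ by non-increasing $r(S)$. Starting at time zero, give the sets consecutive intervals of length $x_Sf(S)$. During the interval of $S$, raise the coordinates in $S$ at rate $1/f(S)$. Sets with $f(S)=0$ instead contribute $x_S\mathbf 1_S$ at time zero. Subadditivity gives both inequalities.

Every set containing $i$ has $r(S)\ge r_i$, so by (2) its interval ends by $d_i$. Finally, truncate all coordinates at one, which increases neither the vectors nor their increments. ■

Our lower bounds start from *coverage instances*. Here each order needs a set of weighted items, possibly depending on the vehicle, and $f_k(S)$ is the total weight of the items that $S$ needs on vehicle $k$.

A *mixed plan* is a random assignment of each order $i$ to a slot $(k,t)$, where $k\in M$ and $t\ge r_i$ is a release time. Let $S_{k,t}$ be the set of orders in a slot. The plan has *value* $z$ if
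$$t+\sum_{t'\ge t}\mathbb E\,f_k(S_{k,t'})\le z\qquad\text{for every slot }(k,t).$$
Taking $x_{S,k}$ to be the expected number of slots of $k$ that receive exactly $S$ shows that $z^{LP}\le z$. A mixed plan can also be hidden as a true schedule of a larger instance.

PROPOSITION 2. *Fix $\varepsilon>0$ and a coverage instance $I$ with $n_0$ orders and a mixed plan of value $z$ on fleet $M$. There are constants $c,C>0$ with the following property. For every integer $a\ge1$ and every fleet $M'$ of copies of vehicles in $M$, there is a random MSMD instance with $n=an_0^2|M'|$ orders such that:*

*(i) it always has a schedule on $M$ of makespan at most $(1+\varepsilon)z$;*

*(ii) an algorithm making at most $q$ queries finds a schedule on $M'$ with makespan below the optimum of $I$ on $M'$ with probability at most $C(q+n)e^{-ca}$.*

The proof is in Appendix A. All our query lower bounds apply to randomized algorithms with success probability at least $2/3$.

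## 4. Identical Vehicles

### 4.1. Two-Vehicle Rounding

The following lemma is stated in reversed time, where all orders are available at time zero.

LEMMA 1. *Let $Y\subseteq N$, and let $d_i\in[0,T]$ for $i\in Y$. Suppose that for every $u\in\{d_i:i\in Y\}$ there is a vector $y\in[0,1]^Y$ with*
$$y_i=1\ \text{ if }d_i\le u,\qquad \hat f(y)\le u,\qquad \hat f(\mathbf 1_Y-y)\le T-u.$$
*Then two vehicles, using at most three batches, can complete every $i\in Y$ by time $(T+d_i)/2$. The batches can be found in polynomial time.*

Proof: Let $D(u)=\{i\in Y:d_i\le u\}$. The hypothesis gives $f(D(u))\le u$ when $u$ is one of the $d_i$, and hence for all $u\ge0$. If $f(Y)\le T/2$, one batch suffices. Otherwise, let $u$ be the smallest $d_i$ with $f(D(u))>T/2$.

Find a set $P$ with $D(u)\subseteq P\subseteq Y$ that minimizes the submodular function $2f(P)+f(Y\setminus P)$. For $\theta$ uniform on $(0,1]$, the set $\{i:y_i\ge\theta\}$ is feasible and has expected objective $2\hat f(y)+\hat f(\mathbf 1_Y-y)$. Therefore
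$$2f(P)+f(Y\setminus P)\le T+u.\tag{4}$$

Put $v=2f(P)-T$ and $A=\{i\in Y:d_i<v\}$. By (4) and the choice of $u$, we have $0<v\le u$. Thus $A\subseteq P$ and $f(A)\le\min\{v,T/2\}$.

The first vehicle dispatches $P\setminus A$. It finishes by $f(P)=(T+v)/2$, and these orders have $d_i\ge v$. The second vehicle dispatches $A$, finishing by $T/2$, and then $Y\setminus P$. By (4), it finishes by $v+f(Y\setminus P)\le u$. Every order outside $P$ has $u<d_i\le(T+d_i)/2$. ■

THEOREM 1. *For $m\ge2$ identical vehicles, a schedule of makespan at most $mz^{LP}$ can be found in polynomial time. It uses two vehicles and at most three batches. The worst-case ratio $z^*/z^{LP}$ is exactly $m$.*

Proof: Take $y(\cdot)$ and $d$ from Proposition 1, and set $T=mz^{LP}$. Since $y(T)=\mathbf 1$, Lemma 1 applies to $Y=N$. It completes order $i$ by
$$(T+d_i)/2=T-mr_i/2\le T-r_i.$$
Reflecting time by $u\mapsto T-u$ gives a feasible schedule that ends by $T$.

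For the lower bound, a single order of duration one has $z^*=1$ and $z^{LP}=1/m$; see also Erazo and Toriello (2023, Proposition 13). ■

### 4.2. Lossless Rounding with a Constant Fleet

Theorem 1 extends the horizon. We now keep it fixed.

THEOREM 2. *For $m\ge1$ identical vehicles, one can find in polynomial time a schedule of makespan at most $z^{LP}$ on eleven vehicles of speed $m$. In particular, eleven copies of a vehicle attain its single-vehicle LP bound.*

The difficulty is that, in reversed time, a batch may be almost as long as its deadline. It then needs a vehicle that has done almost no work. We show that removing the orders that are at least half processed frees LP time at the start of the horizon. The freed time accumulates quickly enough for a vehicle to be reused after three rounds.

Proof: Take $y(\cdot)$ and $d$ from Proposition 1. It suffices to complete each order $i$ by $d_i$ on eleven unit-speed vehicles, with all orders available at time zero. Dividing times by $m$ and reflecting by $u\mapsto z^{LP}-u$ then gives the required schedule.

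*The algorithm.* Set $X_1=N$ and $T_{-1}=T_0=0$. While $X_j\ne\varnothing$, round $j$ defines
$$T_j=\min_{i\in X_j}d_i,\qquad s_j=\frac{T_{j-1}+T_{j-2}}2,$$
and performs the following steps.

1. If $f(X_j)\le T_j-T_{j-2}$, dispatch $X_j$ at time $T_{j-2}$ and stop. Otherwise, let $u\ge T_j$ be the smallest deadline with $f(\{i\in X_j:d_i\le u\})>T_j-T_{j-2}$. Dispatch $A=\{i\in X_j:d_i<u\}$ at time $T_{j-2}$.
2. Define
$$P=\{i\in X_j:y_i(u)\ge\tfrac12\},\qquad F=f(P),\qquad Q=\{i\in X_j:u\le d_i<s_j+F\}.$$
Dispatch $P\setminus(A\cup Q)$ at time $s_j$.
3. Serve $Q$ with two vehicles starting at time $s_j$, as described below. Set $X_{j+1}=X_j\setminus(P\cup Q)$.

The set $P$ contains every order of $X_j$ with deadline at most $u$. Hence there are at most $n$ rounds, and $T_{j+1}>u$ whenever round $j+1$ exists. The batch in step 1 ends by $T_j$. The batch in step 2 ends by $s_j+F$. Both meet their deadlines.

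*The freed time.* We claim that in every round,
$$\hat f\big(y(v)|_{X_j}\big)\le v-s_j\qquad\text{for all }v\ge T_j.\tag{5}$$
For $j=1$ this follows from (3). Assume it for $j$, and let $G(\theta)=f(\{i\in X_j:y_i(u)\ge\theta\})$. The choice of $u$ gives $G(\theta)>T_j-T_{j-2}$ for all $\theta\le1$. Every order in $X_{j+1}$ has $y_i(u)<1/2$, so
$$\hat f\big(y(u)|_{X_{j+1}}\big)\le\int_0^{1/2}G(\theta)\,d\theta\le u-s_j-\frac{T_j-T_{j-2}}2=u-s_{j+1}.$$
Subadditivity and (3) extend this bound to every $v\ge u$, which proves (5) for $j+1$.

*Serving $Q$.* For $u\le v<s_j+F$, define $\tilde y(v)\in[0,1]^Q$ by $\tilde y_i(v)=\max\{2y_i(v)-1,0\}$. This vector equals one on the orders of $Q$ with $d_i\le v$. For $\theta\le1/2$, the level set of $y(v)|_{X_j}$ contains $P$ and so costs at least $F$. By (5),
$$\hat f(\tilde y(v))\le2\int_{1/2}^1f(\{i\in X_j:y_i(v)\ge\theta\})\,d\theta\le2(v-s_j)-F.$$
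On $Q$ we also have $\mathbf 1-\tilde y(v)\le2\big(y(s_j+F)-y(v)\big)$. By (3),
$$\hat f(\mathbf 1_Q-\tilde y(v))\le2(s_j+F-v)=F-\big(2(v-s_j)-F\big).$$
Thus Lemma 1 applies to $Q$ with $T=F$ and $\tilde d_i=2(d_i-s_j)-F$. These numbers lie in $[0,F]$ by the two displays. The lemma completes order $i$ within time $(F+\tilde d_i)/2=d_i-s_j$, so starting at $s_j$ meets every deadline.

*Counting vehicles.* Step 1 of round $j$ takes place within $[T_{j-2},T_j]$. Two vehicles can therefore perform it in alternate rounds.

Steps 2 and 3 use three vehicles within $[s_j,s_j+F]$. Every order of $X_{j+1}$ has deadline above $u$ and lies outside $Q$, so $s_j+F\le T_{j+1}$. If round $j+3$ exists, then $T_{j+1}\le s_{j+3}$. Three groups of three vehicles can therefore perform these steps in rotation. The total is $2+9=11$. ■

### 4.3. Limits of Fleet Expansion

If the makespan may exceed the single-vehicle LP bound by a factor $1+1/K$, then $K$ vehicles easily suffice. Cut $[0,z^{LP}]$ into $K$ equal periods and dispatch the orders released in each period at its end. This works because, by (3), the orders released at time $t$ or later cost at most $z^{LP}-t$.

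That schedule is an *interval solution*: each batch consists of consecutively indexed orders. Such solutions cannot remove the error with a bounded fleet.

PROPOSITION 3. *For every $K$, there is a coverage instance in which one vehicle can finish by time $K$, but every interval solution finishing by time $K$ uses at least $K$ identical vehicles.*

Proof: Let $f(S)$ be the number of families, out of $1,\dots,K$, that meet $S$. At each time $j=0,\dots,K-1$, release $K^2$ consecutive copies of a list containing one order from each family $j+1,\dots,K$. Index the orders as listed. One vehicle finishes by $K$ if it dispatches family $q$ at time $q-1$.

An interval solution that finishes by $K$ with fewer than $K$ vehicles has fewer than $K^2$ batches. For each $j$, some batch therefore contains an entire list released at $j$. That batch must occupy exactly $[j,K]$. These $K$ distinct batches overlap, a contradiction. ■

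THEOREM 3. *Finding a schedule for two identical vehicles whose makespan is at most the optimal single-vehicle makespan requires $2^{\Omega(n)}$ queries in the worst case. This remains true if the makespan may be larger by any fixed factor below $54/53$.*

Proof: Take six items of weight 6 and the following orders.

| Order | Release time | Items | Duration |
|---|---|---|---|
| 1 | 0 | all | 36 |
| 2 | 18 | 1, 2, 3 | 18 |
| 3 | 24 | 3, 4, 5 | 18 |

With two vehicles, some vehicle serves two orders. If one of them is order 1, that vehicle finishes no earlier than $18+36=54$, whether or not the two share a batch. Orders 2 and 3 finish no earlier than $24+30=54$ in one batch, or $18+18+18=54$ in separate batches.

Now consider this mixed plan on one vehicle:

- With probability $1/2$, all orders use the slot at time 24.
- With probability $1/6$, order 1 uses time 0 and the others use time 24.
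- With probability $1/3$, each order uses its own release time.

The expected loads at times 0, 18 and 24 are 18, 6 and 29, so the plan has value 53. Apply Proposition 2 with $|M|=1$, $|M'|=2$ and small $\varepsilon$. ■

The speed in Theorem 2 is also best possible. The next statement is essentially due to Svitkina and Fleischer (2011) and Wei et al. (2015).

PROPOSITION 4. *Fix $m\ge2$ and $1\le\sigma<m$, and consider identical vehicles. A $\sigma$-approximation requires $2^{\Omega(n)}$ queries. An algorithm with polynomially many queries needs $\Omega(n/\log n)$ vehicles of speed $\sigma$, in the worst case, to match the optimal $m$-vehicle makespan.*

Proof: Take one order of duration one, released at time zero. Its optimum is one on any fleet, and a uniformly random vehicle gives a mixed plan of value $1/m$. Apply Proposition 2 with $\sigma(1+\varepsilon)<m$.

For the first claim, take $M'=M$. For the second, take $|M'|=k$ and $a=\lceil c'\ln k\rceil$, with $c'$ large relative to the degree of the query bound. Then $k=\Theta(n/\log n)$. Since all release times are zero, a successful schedule at speed $\sigma$ would have makespan below one at unit speed. ■

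For fixed $m\ge2$, the fleet that an efficient algorithm needs thus drops from $\Omega(n/\log n)$ to at most eleven exactly at speed $m$.

## 5. Heterogeneous Vehicles

### 5.1. Upper Bounds

The ratio $m$ survives if no vehicle is the only one of its type.

COROLLARY 1. *If every dispatch time function in the fleet is shared by at least two vehicles, a schedule of makespan at most $mz^{LP}$ can be found in polynomial time, given the vehicle types.*

Proof: Let type $g$ have $m_g$ vehicles. Assign each order to a type that covers at least a fraction $m_g/m$ of it in (1). Restrict the type's fractional batches to its assigned orders, and multiply their weights by $m/m_g$. The result satisfies (2). Now apply the proof of Theorem 1 to two vehicles of that type. ■

In general, the loss beyond $m$ vanishes as the fleet grows.

THEOREM 4. *For $m\ge2$ heterogeneous vehicles, a schedule of makespan at most $(m+3/m)z^{LP}$, with at most two batches per vehicle, can be found in polynomial time.*

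The proof is in Appendix B.

### 5.2. Lower Bound

THEOREM 5. *Fix $m\ge2$, $R\in(0,1]$ and $\rho<(m+R)/(R+e^{-R})$. For $m$ heterogeneous vehicles, some instance has $z^*>\rho z^{LP}$, and a $\rho$-approximation requires $2^{\Omega(n)}$ queries. In particular, both statements hold for $\rho=m+1/(3m)$.*

Proof: By continuity, we may assume that $R$ is rational. Let $h=R/K$ for a large integer $K$. There are items $1,\dots,K$ of weight $h$, and one more item of weight $m-R$.

One order is released at time zero and needs all items on every vehicle. For $k\in M$ and $1\le j\le K$, order $(k,j)$ is released at $jh$. It needs only item $j$ on vehicle $k$, and all items on any other vehicle. Call a batch *long* if it needs all items, and so lasts $m$.

Every schedule has a long batch. Suppose the last one to depart leaves at time $t$ on vehicle $k$. If $t\ge R$, the makespan is at least $m+R$. Otherwise, the orders $(k,j)$ with $jh>t$ are in no long batch. Vehicle $k$ must serve them after time $t+m$, which takes at least $R-t$. In both cases $z^*\ge m+R$.

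For a mixed plan, choose a uniformly random vehicle and an independent index $J\in\{0,\dots,K\}$ with $\Pr(J\ge j)=(1-h)^j$. Put all orders released by $Jh$ in the chosen vehicle's slot at time $Jh$. Put every other order $(k,j)$ in slot $(k,jh)$.

The expected load of slot $(k,jh)$ is $\Pr(J=j)+h\Pr(J<j)$. This equals $h$ for $j<K$, and is at most $e^{-R}+h$ for $j=K$. The plan therefore has value $R+e^{-R}+h$. Taking $K$ large proves the gap, and Proposition 2 with $M'=M$ gives the query bound.

Finally, for $R=1/m$ we have $R+e^{-R}\le1+1/(2m^2)$, so
$$\frac{m+R}{R+e^{-R}}\ge m+\frac{m}{2m^2+1}>m+\frac1{3m}.\qquad■$$

## 6. Conclusions

For uncapacitated, monotone submodular dispatching, eleven copies of a vehicle attain its fractional makespan in polynomial time, and two do not. With $m\ge2$ vehicles, the integrality gap of (1) and the best polynomial-time ratio are $m$ for identical fleets and $m+\Theta(1/m)$ for heterogeneous fleets.

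The main open question is whether three vehicles suffice in Theorem 2. Other directions include the exact heterogeneous ratio and batches with limited capacity.

## Appendix A: Hiding a Mixed Plan

Proof of Proposition 2: Let the plan use assignment $\omega$ with probability $p_\omega>0$. Replace each order by $an_0|M'|$ copies with the same release time. Color each copy independently, using color $\omega$ with probability $p_\omega$, and let $V_\omega$ be the color class. For a set $U$ of copies, define
$$h^0(U)=\min\Big\{1,\frac{|U|}a\Big\},\qquad h^1(U)=\min\Big\{1,\sum_\omega\min\Big\{\frac{|U\cap V_\omega|}a,(1+\varepsilon)p_\omega\Big\}\Big\}.$$
Both functions are non-decreasing and submodular.

Let item $j$ have weight $w_j$, and let $U_{k,j}$ consist of the copies of orders that need $j$ on vehicle $k$. For $\ell=0,1$, define instance $I^\ell$ by
$$f_k^\ell(S)=\sum_jw_j\,h^\ell(S\cap U_{k,j}).$$
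The random instance is $I^1$. The instance $I^0$ does not depend on the colors.

*A good schedule for $I^1$.* Send each copy of color $\omega$ to the slot that $\omega$ gives its original order. The batch in slot $(k,t)$ lasts at most $(1+\varepsilon)\mathbb E f_k(S_{k,t})$. Dispatching the slots in time order proves (i).

*No good schedule for $I^0$.* Take any schedule on $M'$. Sort each vehicle's batches by release time and merge those with equal release times. The makespan does not increase, and at most $n_0|M'|$ batches remain. Each original order therefore has at least $a$ copies in some batch; assign it to one such batch. That batch already pays the full weight of every item its assigned orders need. We obtain a schedule for $I$ on $M'$ with no larger makespan.

*Indistinguishability.* Fix $U$, and a subset $U'\subseteq U$ of size $\min\{|U|,a\}$. If $|U'\cap V_\omega|\le(1+\varepsilon)p_\omega a$ for every $\omega$, then
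$$h^0(U)\ge h^1(U)\ge h^1(U')=|U'|/a=h^0(U).$$
By Hoeffding's inequality, this condition fails with probability at most $\sum_\omega e^{-2\varepsilon^2p_\omega^2a}$. A union bound over items shows that a fixed query distinguishes the instances with probability at most $Ce^{-ca}$.

Fix the algorithm's random bits and run it on $I^0$. Count its at most $n$ output batches as additional queries. Except with probability $C(q+n)e^{-ca}$, all these queries have the same answers in $I^1$. The algorithm then returns the same schedule, with the same durations, on both instances. This proves (ii). ■

## Appendix B: Rounding for Heterogeneous Vehicles

Proof of Theorem 4: If $m=2$ or $z^{LP}=0$, the elementary schedule of Section 3 suffices. Otherwise, scale so that $z^{LP}=1$, and set
$$\mu=m+\frac1{m^2},\quad t=\frac3m-\frac1{m^2}<1,\quad \kappa=\frac\mu{\mu-1},\quad \beta=\frac{1-t}{\mu-1},\quad \tau=\frac{1+\kappa}\mu .$$
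Call order $i$ *early* if $r_i\le t$, and *late* otherwise. With $y^k$ as in Section 3, define
$$\phi_k(\theta)=f_k(\{i:y_i^k>\theta\}),\qquad \lambda_k(\theta)=f_k(\{i\text{ late}:y_i^k>\theta\}).$$
These functions are non-increasing, and $\lambda_k\le\phi_k$. By (1) and subadditivity of $\hat f_k$, we have $\int_0^\infty\phi_k\le1$ and $\int_0^\infty\lambda_k\le1-t$.

Call a pair $(a,b)$ with $a\ge0$ and $0\le b\le\tau$ *admissible* for $k$ if
$$\phi_k(a)+\kappa\lambda_k(b)\le\mu.$$
Rounding both coordinates down to values in $\{0,y^k_1,\dots,y^k_n\}$ preserves admissibility. Only $(n+1)^2$ pairs per vehicle need to be considered.

*Step 1: Each vehicle has a distribution on admissible pairs with $\mathbb Ea\le1/\mu$ and $\mathbb Eb\le\beta$.* We drop the index $k$. By the minimax theorem and continuity, it suffices to find, for each $\pi\in(0,1)$, an admissible pair with
$$\pi\mu a+(1-\pi)b/\beta\le1.\tag{6}$$
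Let $\bar a=1/(\pi\mu)$ and $\bar b=\beta/(1-\pi)$. Draw $\xi$ uniformly from $[0,1]$, and take $a=\bar a\xi$ and $b=\min\{\tau,\bar b(1-\xi)\}$. Every outcome satisfies (6). We show that $\mathbb E[\phi(a)+\kappa\lambda(b)]\le\mu$, so that some outcome is admissible.

If $\bar b\le\tau$, then $\mathbb E\phi(a)\le1/\bar a=\pi\mu$ and $\kappa\,\mathbb E\lambda(b)\le\kappa(1-t)/\bar b=(1-\pi)\mu$.

Otherwise, let $p=\tau/\bar b<1$. Since $\tau\mu=1+\kappa$ and $\mu\beta=\kappa(1-t)$,
$$\tau/\bar a-1=\kappa-p\kappa(1-t)\ge\kappa(1-p)>0.$$
Using $\int_0^{\bar a}\phi\le1-(\tau-\bar a)\phi(\tau)$, we get
$$\mathbb E\phi(a)\le\pi\mu-\kappa(1-p)\phi(\tau).$$
Since $b=\tau$ with probability $1-p$,
$$\kappa\,\mathbb E\lambda(b)\le(1-\pi)\mu+\kappa(1-p)\lambda(\tau).$$
The sum is at most $\mu$ because $\lambda\le\phi$.

*Step 2: Choosing one pair per vehicle.* Consider the LP that chooses a distribution on admissible pairs for each vehicle, and minimizes $\sum_k\mathbb Eb_k$ subject to $\sum_k\mathbb Ea_k\le m/\mu$. By Step 1, its value is at most $m\beta$.

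A basic optimal solution has at most $m+1$ positive variables. Hence at most one vehicle mixes pairs, and it mixes only two. Give that vehicle the pair with smaller $a$, which raises the objective by at most $\tau$. The resulting pairs satisfy $\sum_ka_k\le m/\mu<1$ and
$$\sum_kb_k\le m\beta+\tau<\frac{m(1-t)+1}{m-1}+\frac1m=1.$$

*Step 3: The schedule.* Since $\sum_ky_i^k=1$, we can assign each early order to a vehicle with $y_i^k>a_k$, and each late order to a vehicle with $y_i^k>b_k$. Vehicle $k$ dispatches its early orders at time $t$. It dispatches its late orders when it returns or at time $1\ge r_n$, whichever is later.

Admissibility gives $\phi_k(a_k)+\lambda_k(b_k)\le\mu$ and $\lambda_k(b_k)\le\mu-1$. The vehicle therefore finishes by
$$\max\{t+\phi_k(a_k),1\}+\lambda_k(b_k)\le t+\mu=m+\frac3m.\qquad■$$
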